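\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,square,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand*{\step}[2]{\par\medskip\noindent\textbf{#1.}~\emph{#2.}}
\newcommand*{\ol}{\overline}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ffi}{\varphi}
\newcommand*{\EE}{\mathsf E}
\newcommand*{\PP}{\mathsf P}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\tV}{\widetilde V}

\title{Tracking a symmetric two-state Markov process under Brownian noise:
a short proof of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric two-state Markov process is observed as the drift of a Brownian
motion and has to be tracked, with discounted penalties for errors and for
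switching. Muravlev, Urusov and Zhitlukhin found the value function and an
optimal rule for this problem. We give a short proof of their theorem for all
the parameters and initial distributions that it covers. An integration by
parts brings the cost to a form that can be minimised path by path.
\end{abstract}

\section{Introduction}
We study the following tracking problem. A hidden signal jumps between $-1$ and
$1$, at the same rate in both directions, and determines the drift of an
observed Brownian motion. The observer maintains a guess of the signal. Time
spent with a wrong guess is penalised, and so is every change of the guess. This
is a changepoint detection problem with recurring changes; for the theory of a
single change, see \cite{Shiryaev}.

Muravlev, Urusov and Zhitlukhin \cite{MUZ} solved the discounted version of the
problem. If the fixed cost of a switch is below an explicit level, the guess
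should be changed whenever the posterior mean of the signal reaches a threshold
on the opposite side of zero. Otherwise it should never be changed. Their proof,
the only one known to us, verifies a candidate value function built from a
solution $\ffi$ of an ODE that is singular at $\pm1$. It uses the classification
of these boundary points by the scale function and the speed measure, a
hitting-time representation of $\ffi$, the convexity of $\ffi$, and a Riccati
equation for $\ffi'/\ffi$. Uniqueness of the threshold is deduced from the
verification, and large costs are treated by a passage to the limit.

Our proof needs none of these steps. It rests on an identity for the cost of an
arbitrary control, in which an odd function $g$ can be chosen. The choice $g=0$
settles the case of large costs. For small costs we take an odd solution of the
ODE and continue it by its tangent lines. The threshold rule then minimises
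every term of the identity on every path. Existence and uniqueness of the
threshold follow together from a single monotonicity. The proof of optimality
thus uses the ODE only on a compact interval where it is regular. The value
function is obtained afterwards, as the cost of one explicit control. From
stochastic analysis we use only the filtering equation and It\^o calculus.

Several ingredients come from earlier work. The form of the answer and the
reduction to the posterior mean are those of \cite{MUZ}. The function
$\ffi(-x)-\ffi(x)$ and the sign of its second derivative also occur there, the
latter in checking one of the verification inequalities. No result of
\cite{MUZ} is used without proof.

It is well known that a two-regime switching problem is governed by the
difference of its two value functions, which solves a double obstacle problem or
a Dynkin game; see Hamad\`ene and Jeanblanc \cite{HJ} and Martyr \cite{Martyr}.
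Dai, Zhang and Zhu \cite{DZZ} use this for trading under a hidden two-state
drift. Our $g$ is such a difference, up to a linear term. The way we use it
follows the idea of a shadow price in the theory of transaction costs; see,
e.g., Kallsen and Muhle-Karbe \cite{KMK}.

Related problems have mostly been approached through coupled stopping or
free-boundary problems. This is the method of Gapeev \cite{Gapeev}, who allows a
non-symmetric signal and uses another criterion, of Bayraktar and Egami
\cite{BE} for one-dimensional diffusions, and of Xia and Yao \cite{XY} for a
controlled Ornstein--Uhlenbeck process. Our argument relies on symmetry, and we
make no claim about those settings.

Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:solution}
states the theorem and explains how the threshold can be computed. The proofs
are in Section~\ref{sec:proofs}, except for a short calculation concerning the
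posterior mean, which is in the appendix.

\section{The problem}\label{sec:problem}
Fix $\lambda,\mu,\alpha>0$ and $c_1,c_2\ge0$ with $c_1+c_2>0$. Under $\PP_x$,
$x\in[-1,1]$, let $\theta$ be a c\`adl\`ag Markov process on $\{-1,1\}$ that
leaves each state at rate $\lambda$ and has $\EE_x\theta_0=x$. Let $W$ be a
standard Brownian motion independent of $\theta$. The observation is
\[
X_t=\mu\int_0^t\theta_s\,ds+W_t,
\]
and $(\cF_t)$ is its right-continuous filtration, with null sets added as usual.

A control is an adapted c\`adl\`ag process $A$ with values in $\{-1,1\}$ and
finitely many jumps on bounded intervals. It comes with an initial value
$A_{0-}$ and may jump at time zero. The set of controls with $A_{0-}=a$ is
denoted by $\cA_a$. The cost and the value function are
\begin{gather*}
J(x,A)=\EE_x\biggl[\int_0^\infty e^{-\alpha t}I(A_t\ne\theta_t)\,dt
+\sum_{n}e^{-\alpha\tau_n}
\bigl(c_1+c_2I(A_{\tau_n}\ne\theta_{\tau_n})\bigr)\biggr],\\
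V^*(x,a)=\inf_{A\in\cA_a}J(x,A).
\end{gather*}
Here $0\le\tau_1<\tau_2<\dots$ are the jump times of $A$, which determine $A$
once $a$ is given. We put $\tau_n=\infty$ if there is no $n$th jump. All sums
over $n$ extend over those $n\ge1$ for which $\tau_n<\infty$.

Changing the signs of $\theta$, $W$ and $A$ shows that $V^*(x,-1)=V^*(-x,1)$. If
the initial guess is free, the value is $V^*(x,1)\wedge V^*(x,-1)$. It therefore
suffices to treat $a=1$.

\section{Solution of the problem}\label{sec:solution}
\subsection{Main result}
By the Wonham--Shiryaev filtering equation \cite[Theorem~9.1]{LS}, the posterior
mean $M_t=\EE_x(\theta_t\mid\cF_t)\in[-1,1]$ has a continuous version satisfying
\begin{equation}\label{filter}
dM_t=-2\lambda M_t\,dt+\mu(1-M_t^2)\,d\ol W_t,\qquad M_0=x,
\end{equation}
where $\ol W$ is an $(\cF_t)$-Brownian motion. Its discounted generator is
\[
Lf(y)=\frac{\mu^2}2(1-y^2)^2f''(y)-2\lambda yf'(y)-\alpha f(y).
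\]
Note that $L$ commutes with the reflection $y\mapsto-y$. Put
\[
\beta=\frac1{2\lambda+\alpha},\qquad
\kappa=\beta+\frac{c_2}2,\qquad
\gamma=\frac{2c_1+c_2}{2\beta+c_2},\qquad
\tV(y)=\frac1{2\alpha}-\frac{\beta y}2 .
\]
Then $L\tV(y)=-\frac12(1-y)$. Also $\gamma>0$, and $\gamma<1$ if and only if
$c_1<\beta$. We shall use the two affine functions
\[
c(y)=c_1+\frac{c_2}2(1-y),\qquad \ell(y)=\beta y-c(y)=\kappa(y-\gamma).
\]
The next proposition contains all that we need about the homogeneous equation.

\begin{proposition}\label{prop}
The equation $Lf=0$ on $(-1,1)$ has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0mm,leftmargin=*]
\item It has a solution $\ffi$ with $\ffi>0$ and $\ffi'<0$.
\item The function $D(y)=\ffi(-y)-\ffi(y)$ is an odd solution with $D'>0$, and
\begin{equation}\label{convex}
D''(y)\ge\frac{\alpha D(y)}{2\mu^2(1-y)^2}>0,\qquad 0<y<1.
\end{equation}
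\item Any solution bounded near $1$, in particular any positive decreasing one,
is a multiple of $\ffi$.
\end{enumerate}
\end{proposition}

Fix such a $\ffi$ and extend it to $(-1,1]$ by its monotone limit at $1$. The
result to be proved is Theorem~1 of \cite{MUZ}.

\begin{theorem}\label{main}
Let $\lambda,\mu,\alpha>0$, $c_1,c_2\ge0$ and $c_1+c_2>0$.

\textup{(i)} If $c_1<\beta$, there is exactly one pair
$(K,B)\in(0,\infty)\times(\gamma,1)$ for which $V=\tV-K\ffi$ satisfies
\begin{align}
V(-B)&=V(B)+c_1+\frac{c_2}2(1-B),\label{fit0}\\
V'(-B)&=-V'(B)+\frac{c_2}2.\label{fit1}
\end{align}
For this pair,
\begin{equation}\label{value}
V^*(x,1)=\begin{cases}
V(x),&-B\le x\le1,\\
V(-x)+c_1+\dfrac{c_2}2(1+x),&-1\le x<-B.
\end{cases}
\end{equation}
For every $x\in[-1,1]$ the infimum is attained by the control $A^*\in\cA_1$ with
jump times $\tau_1^*,\tau_2^*,\dots$, where $\tau_0^*=0$ and, for $n\ge0$,
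\[
\tau^*_{2n+1}=\inf\{t\ge\tau^*_{2n}:M_t\le-B\},\quad
\tau^*_{2n+2}=\inf\{t\ge\tau^*_{2n+1}:M_t\ge B\}.
\]

\textup{(ii)} If $c_1\ge\beta$, then $V^*(x,1)=\tV(x)$ for all $x\in[-1,1]$, and
the constant control $A^*\equiv1$ is optimal.
\end{theorem}

\begin{remark}
Here is the idea behind the proof. Suppose that a switch leaves $AM$ equal to
$y$. It costs $c(y)$, and it lowers the cost of never switching again by
$\tV(-y)-\tV(y)=\beta y$. So the observer is collecting rewards $\ell(y)$, one
for each switch. Now raise the reward to an odd function $g\ge\ell$. Switching
there and back at the same instant becomes free, and the best guess can be
chosen at each moment separately. If one of the resulting rules switches only
where $g=\ell$, it is optimal for the original rewards as well.
\end{remark}

\subsection{Computing the threshold}
Part~3 of the proof shows that, for $c_1<\beta$, the threshold is the only root
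in $(\gamma,1)$ of
\begin{equation}\label{threshold}
(B-\gamma)D'(B)=D(B).
\end{equation}
In other words, the tangent to the graph of $D$ at $B$ passes through
$(\gamma,0)$. The normalisation of $D$ is irrelevant here, so $B$ can be found
from the regular Cauchy problem $LD=0$, $D(0)=0$, $D'(0)=1$, without computing
$\ffi$.

For example, let $\lambda=\alpha=c_1=1/4$, $\mu=1$, $c_2=0$, so that
$\gamma=3/16$. The power series of $D$ gives $D(0.639)\approx0.738$ and
$D'(0.639)\approx1.634$. Both sides of \eqref{threshold} are then about $0.738$,
in agreement with the value $B=0.639$ reported in \cite{MUZ}.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of the auxiliary result}
\begin{proof}[Proof of Proposition~\ref{prop}]
(a) The construction is classical (cf.\ \cite[Chapter~XI]{Hartman}). For
$r\in(0,1)$ take a solution $f_r$ with $f_r(r)=0$ and $f_r'(r)<0$. Suppose that
$f_r'$ has a zero in $(-1,r)$, and let $z$ be the largest one. Then $f_r(z)>0$,
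so $f_r''(z)>0$ by the equation, which is incompatible with $f_r'<0$ on $(z,r]$.
Hence $f_r>0>f_r'$ on $(-1,r)$.

Scale $f_r$ so that $(f_r(0),f_r'(0))$ is a unit vector, and let $r\to1$ along a
sequence for which these vectors converge. The limit is a nonzero solution with
$\ffi\ge0\ge\ffi'$. If $\ffi'(z)=0$, then $z$ maximises $\ffi'$, so
$\ffi''(z)=0$. The equation then gives $\ffi(z)=0$, and hence $\ffi\equiv0$, a
contradiction. Thus $\ffi'<0$, and consequently $\ffi>0$.

(b) By symmetry $LD=0$, and by (a) $D'>0$. On $(0,1)$ we therefore have $D>0$
and
\[
\tfrac12\mu^2(1-y^2)^2D''(y)=2\lambda yD'(y)+\alpha D(y)\ge\alpha D(y).
\]
Since $1-y^2\le2(1-y)$, this gives \eqref{convex}.

(c) Integrating \eqref{convex} twice shows that $D(y)\to\infty$ as $y\to1$,
whereas $\ffi$ stays bounded. So every solution has the form $k_1\ffi+k_2D$, and
it is bounded near $1$ only if $k_2=0$.
\end{proof}

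\subsection{Proof of the main theorem}
We use It\^o's formula in the following standard form. If $f'$ is Lipschitz and
$M$ is a continuous semimartingale, then
$df(M)=f'(M)\,dM+\frac12f''(M)\,d\langle M\rangle$ for any bounded Borel version
of $f''$ (see \cite[Chapter~VI, Theorem~1.5 and Corollary~1.6]{RY}).

\step{1}{An identity for the cost}
For $A\in\cA_1$ put $Y_t=A_tM_t$ and
\[
C_t=\frac12\int_0^te^{-\alpha s}(1-Y_s)\,ds
+\sum_{\tau_n\le t}e^{-\alpha\tau_n}c(Y_{\tau_n}).
\]
For every stopping time $\tau$ we have $\EE_x(\theta_\tau\mid\cF_\tau)=M_\tau$
on $\{\tau<\infty\}$. This is clear if $\tau$ takes countably many values, and
follows in general by approximating $\tau$ from above. Hence
$\PP_x(A_\tau\ne\theta_\tau\mid\cF_\tau)=\frac12(1-Y_\tau)$, and so
$J(x,A)=\EE_xC_\infty$.

Let $g$ be an odd function on $[-1,1]$ with Lipschitz derivative, such that
$g\ge\ell$. We claim that, for all $x\in[-1,1]$ and $A\in\cA_1$,
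\begin{multline}\label{identity}
J(x,A)=\tV(x)+\frac{g(x)}2\\
+\EE_x\biggl[\frac12\int_0^\infty e^{-\alpha t}A_t\,Lg(M_t)\,dt
+\sum_ne^{-\alpha\tau_n}(g-\ell)(Y_{\tau_n})\biggr],
\end{multline}
where both sides may be $+\infty$.

Let $h(y)=\frac12(g(y)-\beta y)$, so that $Lh(y)=\frac12(Lg(y)+y)$, and consider
the process $e^{-\alpha t}A_th(M_t)$. Since $h$ is odd, its jump at $\tau_n$ is
$2e^{-\alpha\tau_n}h(Y_{\tau_n})$, including when $\tau_1=0$. Apply It\^o's
formula between the jumps, add $C_T$, and use $2h+c=g-\ell$. This gives
\begin{multline*}
C_T+e^{-\alpha T}A_Th(M_T)
=h(x)+\frac12\int_0^Te^{-\alpha t}\bigl(1+A_t\,Lg(M_t)\bigr)\,dt\\
+\sum_{\tau_n\le T}e^{-\alpha\tau_n}(g-\ell)(Y_{\tau_n})
+\mu\int_0^Te^{-\alpha t}A_{t-}h'(M_t)(1-M_t^2)\,d\ol W_t.
\end{multline*}
The last integrand is bounded, so the last term has mean zero. Take expectations
and let $T\to\infty$, using monotone convergence for $C_T$ and for the sum, and
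bounded convergence for the other terms. As
$h(x)+\frac1{2\alpha}=\tV(x)+\frac12g(x)$, we obtain \eqref{identity}.

\step{2}{Large costs}
If $c_1\ge\beta$, then $\ell\le0$ on $[-1,1]$ and we may take $g=0$. By
\eqref{identity}, $J(x,A)\ge\tV(x)$, with equality for $A\equiv1$. This
proves~(ii). From now on $c_1<\beta$, so $0<\gamma<1$.

\step{3}{The pair $(K,B)$}
For $V=\tV-K\ffi$ we have
\[
V(-y)-V(y)-c(y)=\ell(y)-KD(y).
\]
Conditions \eqref{fit0} and \eqref{fit1} say that this function and its
derivative vanish at $B$, that is,
\begin{equation}\label{tangent}
KD(B)=\kappa(B-\gamma),\qquad KD'(B)=\kappa.
\end{equation}
Equivalently, $K=\kappa/D'(B)>0$ and $B$ is a zero of
$F(y)=(y-\gamma)D'(y)-D(y)$. Now $F(\gamma)=-D(\gamma)<0$, and by \eqref{convex}
\[
F'(y)=(y-\gamma)D''(y)\ge\frac{\alpha D(\gamma)}{2\mu^2}\,
\frac{y-\gamma}{(1-y)^2},\qquad \gamma<y<1.
\]
The right-hand side is positive and is not integrable at $1$. Thus $F$ increases
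strictly to $+\infty$ and has exactly one zero in $(\gamma,1)$.

\step{4}{Optimality of $A^*$}
Between two consecutive jumps of $A^*$ the continuous process $M$ crosses
$[-B,B]$. Hence these jumps do not accumulate, and $A^*\in\cA_1$. By
construction, $Y^*=A^*M$ satisfies
\begin{equation}\label{Ystar}
Y^*_t>-B\ \text{ for all }t\ge0,\qquad
Y^*_{\tau_n^*}\ge B\ \text{ at every jump time }\tau_n^*.
\end{equation}
Define
\[
g(y)=\int_0^y\min\{KD'(z),\kappa\}\,dz,\qquad -1\le y\le1.
\]
The function $D'$ is even and increases on $[0,1)$. So $g$ is odd, and
\eqref{tangent} shows that $g=KD$ on $[-B,B]$, that $g=\ell$ on $[B,1]$, and
that $g'$ is Lipschitz. Since $g'\le\kappa=\ell'$ and $g(1)=\ell(1)$, we have
$g\ge\ell$ on $[-1,1]$. Thus \eqref{identity} applies; we use the version of
$g''$ with $g''(\pm B)=KD''(\pm B)$. For every control, on every path,
\begin{equation}\label{bounds}
A_t\,Lg(M_t)\ge-|Lg(M_t)|,\qquad (g-\ell)(Y_{\tau_n})\ge0,
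\end{equation}
and these lower bounds do not depend on the control.

The function $Lg$ is odd and vanishes on $[-B,B]$, while on $(B,1]$ it equals
$-2\lambda\kappa y-\alpha\ell(y)<0$. Hence \eqref{Ystar} gives
$A_t^*Lg(M_t)=Lg(Y_t^*)\le0$ and $(g-\ell)(Y^*_{\tau_n^*})=0$. So $A^*$ attains
both bounds in \eqref{bounds}, and by \eqref{identity} it is optimal.

\step{5}{The cost of $A^*$}
Let $C^*$ be the process $C$ associated with $A^*$, and put
\[
Z_t=C^*_t+e^{-\alpha t}V(Y^*_t),\qquad t\ge0.
\]
This is well defined by \eqref{Ystar}. At a switching time $\tau>0$, the process
$Y^*$ jumps from $-B$ to $B$, and $C^*$ increases by $e^{-\alpha\tau}c(B)$. By
\eqref{fit0} the two contributions cancel, so $Z$ is continuous on $[0,\infty)$.

Between the switches $Y^*$ solves the SDE in \eqref{filter}, driven by
$\pm\ol W$, and $|Y_t^*|<1$ for all $t>0$ (see the appendix). Since
$LV(y)=-\frac12(1-y)$ on $(-1,1)$, It\^o's formula shows that
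$(Z_t-Z_\eps)_{t\ge\eps}$ is a local martingale for every $\eps>0$. Up to the
time $\sigma_n=\tau_n^*\wedge n$ we have
\[
|Z_t|\le\alpha^{-1}+n(c_1+c_2)+\max_{[-B,1]}|V|,
\]
so $\EE_xZ_{\sigma_n}=\EE_xZ_{\sigma_n\wedge\eps}$. Letting $\eps\to0$ gives
$\EE_xZ_{\sigma_n}=Z_0$. As $n\to\infty$, we have
$C^*_{\sigma_n}\uparrow C^*_\infty$, and
$e^{-\alpha\sigma_n}V(Y^*_{\sigma_n})\to0$ boundedly. Therefore
\[
V^*(x,1)=J(x,A^*)=Z_0.
\]
If $x>-B$, then $Z_0=V(x)$. If $x\le-B$, there is a switch at time zero and
$Z_0=V(-x)+c(-x)$, which equals $V(x)$ at $x=-B$ by \eqref{fit0}. This is
\eqref{value}. \qed

\appendix
\section*{Appendix: The process $M$ avoids the endpoints}
We check that, for every $x\in[-1,1]$, almost surely $|M_t|<1$ for all $t>0$. By
\eqref{filter}, the process $U=1-M$ satisfies the linear equation
\[
dU_t=2\lambda\,dt+U_t\,dH_t,\qquad
H_t=-2\lambda t-\mu\int_0^t(1+M_s)\,d\ol W_s.
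\]
With $G=\exp(H-\frac12\langle H\rangle)$, It\^o's formula gives
$d(U_t/G_t)=2\lambda G_t^{-1}dt$. Hence
\[
1-M_t=G_t\Bigl(1-x+2\lambda\int_0^tG_s^{-1}\,ds\Bigr)>0,\qquad t>0.
\]
The same argument applied to $(-M,-\ol W)$ gives $1+M_t>0$.

\end{document}
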